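# Approximately Non-Redundant Subgroup Discovery in Output-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closure systems remove subgroup descriptions with identical extensions, but not those with almost identical extensions, and a few noisy records can make their output exponentially large. We show that near-duplicates can be removed without being enumerated. For any dataset with $n$ constraints and any tolerance $\delta$, we list in output-polynomial time a family of descriptions whose extensions differ pairwise in more than $\delta$ records. Every description is matched, up to $O(\delta\log n)$ records, by a listed one that is no longer. A randomized variant runs in time almost linear in the largest possible size of such a family. The logarithm is essentially unavoidable: replacing it by $(\log n)^{1-\varepsilon}$ implies $\mathbf P=\mathbf{NP}$. The main algorithm works for every monotone submodular function in place of the record count, and in that setting the optimal factor is $\Theta(\log n)$ unconditionally.

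## 1 Introduction

Subgroup discovery searches for conjunctions of constraints that describe interesting parts of a dataset. Its results are highly redundant. Boley and Grosskreutz [5] addressed this by identifying descriptions with the same extension. They list a shortest description of each equivalence class, in time proportional to the number of classes in the search space.

To a user, however, two large subgroups that differ in a handful of records are the same finding. Such near-duplicates dominate result sets [15], and they can be exponentially more numerous than the substantially different subgroups. One would like both the output and the running time to depend only on the latter. The obstacle is that similarity is not transitive. There are no equivalence classes to traverse, and errors accumulate when a search repeatedly replaces a description by a similar one.

Let $d(H,H')$ be the number of records that support exactly one of the descriptions $H$ and $H'$. We study the following tolerant form of the problem of [5], in which $\kappa\ge1$ is called the **slack**.

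*Problem 1 (*TOLERANT-SUBGROUP-DISCOVERY*). Given* a dataset and a tolerance $\delta>0$, *list* a family $\mathcal R$ of descriptions that satisfies

**completeness,** i.e., every description $H$ has a representative $W\in\mathcal R$ with $d(H,W)\le\kappa\delta$,

**non-redundancy,** i.e., $d(W,W')>\delta$ for all distinct $W,W'\in\mathcal R$, and

**representative shortness,** i.e., the representative of $H$ can be chosen with $|W|\le|H|$.

If $\kappa\delta<1$, a solution consists of one minimum description of every equivalence class. We also treat the variations in which the search is pruned by an optimistic estimator or the number of results is prescribed.

*Results and Contribution* Let $n$ be the number of constraints, $m$ the number of records, and $N$ the largest size of a non-redundant family.

Our main result is a deterministic algorithm for Problem 1 with slack $O(\log n)$ and running time $O(N^{2+\varepsilon}n^3m)$, for any fixed $\varepsilon>0$ (Theorem 10). It makes no assumption on the data and does not need to know $N$. One variant is polynomial in the size of its actual output. Another, which is randomized, runs in time $N^{1+\varepsilon}\operatorname{poly}(n,m)$. The constraints are arbitrary, so interval constraints are included.

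We also show that the slack is essentially optimal. Time polynomial in $n$, $m$, and $N$ is impossible with slack $(\log n)^{1-\varepsilon}$ unless $\mathbf P=\mathbf{NP}$, even when $N=O(\log^2n)$ (Theorem 4). Under the sliding scale conjecture the lower bound becomes $\Omega(\log n)$. For general submodular functions, $\Omega(\log n)$ holds without any hypothesis (Theorem 5).

Two further consequences follow. The best summary of all subgroups by $K$ representatives can be approximated within a factor $O(\log n)$ in time $\operatorname{poly}(n,m,K)$. And conjunctions can be learned properly and agnostically, under any distribution, with excess error $O(\delta\log n)$ in time polynomial in $n$, $1/\delta$, and their $\delta$-packing number under that distribution.

*Prior Work* Exact duplicates are handled by closed set mining [16, 18], on which [5] builds. Several tolerant notions have been proposed. Free sets [7] approximate support counts. Strongly closed sets [6] can be listed efficiently, but a description can be far from every strongly closed set (see Section 3). Relaxed relevance [13] discards patterns that are approximately dominated by others.

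The closest formulation to ours is that of Xin et al. [19], who represent frequent patterns by patterns with similar extensions. Their algorithm with an approximation guarantee applies greedy set cover to patterns that have already been mined. Likewise, the factor-two algorithm for $K$-center [12] needs the points to be given explicitly. Diverse subgroup set discovery [15] avoids exhaustive mining by beam search, without a completeness guarantee. To our knowledge, no earlier method achieves completeness with polylogarithmic slack in time polynomial in $n$, $m$, and $N$. In learning theory, Benedek and Itai [3] showed that covers govern the sample complexity under a fixed distribution. For conjunctions, our result makes the construction of such covers efficient.

Our lower bounds use three known ingredients: geometric subsampling by pairwise independent hashing [1], the list-decoding analysis of covering problems derived from PCPs [11], and a pair of hard-to-distinguish rank functions [17].

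## 2 Basic Definitions

Sets of constraints are denoted by capital letters and families of such sets by calligraphic letters. We write $\log$ for the binary logarithm.

*Subgroup Descriptions* A **dataset** $\mathcal D$ is a multiset of $m$ records, and $C$ is a set of $n\ge2$ **constraints**, i.e., predicates on records. The input is the $m\times n$ table of their truth values. The **descriptions** are the members of $\mathcal L=\mathcal P(C)$. The **extension** $\mathcal D[H]$ consists of the records that satisfy all constraints in $H$.

*Distances* The function $f(H)=m-|\mathcal D[H]|$ is monotone and submodular. We define
$$f(A\mid B)=f(A\cup B)-f(B),\qquad d(A,B)=f(A\mid B)+f(B\mid A).$$
Thus $f(A\mid B)=|\mathcal D[B]\setminus\mathcal D[A]|$, and $d$ is the distance of Problem 1.

These definitions make sense for every monotone submodular $f\colon\mathcal L\to\mathbb R$, such as a matroid rank or the entropy of a set of attributes. The lemmas of Section 3 and all results of Section 5 hold in this generality. We use the **chain rule** $f(A\cup X\mid B)=f(X\mid B)+f(A\mid B\cup X)$ and the following facts.

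(F1) The value $f(A\mid B)$ is nonnegative, non-decreasing in $A$, non-increasing in $B$, and at most $\sum_{c\in A}f(c\mid B)$.

(F2) $f(A\mid B)\le f(A\mid X)+f(X\mid B)$. Hence $d$ satisfies the triangle inequality.

(F3) $d(A\cup X,B\cup X)\le d(A,B)$.

The first fact is standard. The second follows from it and the chain rule. The third follows from $f(A\cup X\mid B\cup X)=f(A\mid B\cup X)\le f(A\mid B)$. Note also that $|f(A)-f(B)|\le d(A,B)$.

*Search Spaces* A **search space** is a non-empty family $\mathcal S\subseteq\mathcal L$ that is closed under taking subsets. An example is the family of descriptions that survive optimistic estimate pruning. A **$\rho$-margin** of $\mathcal S$ is a search space $\mathcal T$ that contains every description within distance $\rho$ of a member of $\mathcal S$. Problem 1 corresponds to $\mathcal S=\mathcal T=\mathcal L$.

## 3 Extension Distance and Compression

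In this section we introduce the quantity that replaces the number of equivalence classes, and give two ways of certifying that it is large.

**Definition 1 (Packing Number).** *A family is **$\delta$-separated** if its members have pairwise distance greater than $\delta$. The **packing number** $N_\delta(\mathcal T)$ is the largest size of a $\delta$-separated subfamily of $\mathcal T$. We write $N_\delta$ for $N_\delta(\mathcal L)$.*

If every extension differs in at most $\delta/2$ records from one of $K$ fixed sets of records, then $N_\delta\le K$. So the packing number is small whenever the subgroups have a small summary of this kind.

Unlike the number of classes, it is robust. Take a dataset with $K$ classes and add $n$ records, the $i$-th of which violates only the $i$-th constraint. Then there are $2^n$ classes, but $N_\delta\le K$ for $\delta=n$, which can be a negligible fraction of $m$.

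It is tempting to run the breadth-first traversal of [5] and discard a description whenever it is within distance $\delta$ of a listed one. This fails. Let $\mathcal D$ consist of $n$ blocks of $\delta$ records, where block $i$ violates only constraint $i$. The traversal lists only $\emptyset$, although $d(\emptyset,C)=n\delta$. Similarly, $C$ is the only strongly closed set, i.e., the only description all of whose proper augmentations lose more than $\delta$ records.

In this example the packing number is exponential, and a correct algorithm has to notice that. The following notion, which for singletons is essentially that of a free set [7], serves this purpose.

**Definition 2 (Independence).** *Disjoint sets $P_1,\dots,P_k\subseteq C$ are **$\gamma$-independent over** $V$ if $f(P_i\mid V\cup\bigcup_{j\ne i}P_j)\ge\gamma$ for all $i$. Their **cube** consists of the descriptions $Z_I=V\cup\bigcup_{i\in I}P_i$ for $I\subseteq\{1,\dots,k\}$.*

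**Lemma 1** *Let $k\ge1$ and $\gamma>0$, and let $P_1,\dots,P_k$ be $\gamma$-independent over $V$. If every member of their cube is within distance $\gamma k/20$ of a member of $\mathcal R$, then $|\mathcal R|>2^{k/2}$.*

*Proof.* The chain rule and (F1) give $f(Z_I\mid Z_J)\ge\gamma|I\setminus J|$, and hence $d(Z_I,Z_J)\ge\gamma|I\,\Delta\,J|$. If $Z_I$ and $Z_J$ are within $\gamma k/20$ of the same member of $\mathcal R$, it follows that $|I\,\Delta\,J|\le k/10$. So one member of $\mathcal R$ serves at most
$$\sum_{j\le k/10}\binom kj\le2^{h(1/10)k}<2^{k/2}$$
of the $2^k$ index sets, where $h(1/10)<0.47$ is the binary entropy. □

The next lemma shows that many individually weak constraints cannot have a large joint effect unless the packing number is large. Its proof uses greedy peeling, as in [8].

**Lemma 2** *Let $k\ge1$ be an integer and $\eta>0$. Suppose that $f(c\mid V)\le\eta$ for all $c\in T$ and that*
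$$f(T\mid V)>k\eta+40\,\delta\ln n .$$
*Then there is a $\delta$-separated family of more than $2^{k/2}$ subsets of $V\cup T$. It can be found with $O(n^2+4^k)$ evaluations of $f$.*

*Proof.* Let $T_{|T|}=T$. For $t=|T|,\dots,1$, choose $c\in T_t$ minimizing $f(c\mid V\cup(T_t\setminus\{c\}))$, call the minimum $\lambda_t$, and set $T_{t-1}=T_t\setminus\{c\}$. Then $\lambda_t\le\eta$ for all $t$, and $\sum_t\lambda_t=f(T\mid V)$. Since $\sum_{t=2}^n1/t\le\ln n$, there is a $t>k$ with $\lambda_t>40\delta/t$.

Partition this $T_t$ into $k$ parts $P_i$, each of size at least $\lfloor t/k\rfloor\ge t/(2k)$. By the chain rule, (F1), and the minimality of $\lambda_t$,
$$f(P_i\mid V\cup(T_t\setminus P_i))\ge|P_i|\,\lambda_t\ge20\delta/k .$$
So the parts are $(20\delta/k)$-independent over $V$. Greedily select a maximal $\delta$-separated subfamily of their cube. Every member of the cube is within $\delta$ of a selected one, so Lemma 1 applies. □

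## 4 Necessity of Logarithmic Slack

Before giving the algorithm we determine what slack one can hope for. The following construction produces datasets in which an extension is nearly determined by the logarithm of a single number.

**Construction 1** *Let $(A_c)_{c\in C}$ be subsets of the field $\mathbb F$ with $2^w$ elements, and let $M=4^w$. The **layered dataset** has a record $(i,y,z)$ for every $i\in\{0,\dots,w\}$ and $y,z\in\mathbb F$. This record violates $c$ if and only if, for some $x\in A_c$, the first $i$ bits of $yx+z$ are zero. For a description $H$ we define*
$$u(H)=\Big|\bigcup_{c\in H}A_c\Big|,\qquad\operatorname{lev}(H)=\lceil\log(u(H)+1)\rceil\in\{0,\dots,w+1\}.$$

**Lemma 3** *In the layered dataset, $\mathcal D[H]$ differs in at most $4M$ records from $\{(i,y,z):i\ge\operatorname{lev}(H)\}$.*

*Proof.* Write $u=u(H)$, and note that $i\ge\operatorname{lev}(H)$ if and only if $2^i>u$. Fix $i$ and choose $y,z$ uniformly. Let $Y$ count the $x\in\bigcup_{c\in H}A_c$ for which the first $i$ bits of $yx+z$ are zero. The record supports $H$ exactly if $Y=0$.

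We have $\mathbb E Y=u2^{-i}$, and pairwise independence gives $\operatorname{Var}Y\le\mathbb EY$. If $2^i>u$, Markov's inequality gives $\Pr[Y>0]\le u/2^i$. If $2^i\le u$, Chebyshev's inequality gives $\Pr[Y=0]\le2^i/u$. Each of these two geometric series sums to at most $2$, and each layer has $M$ records. □

We reduce from gap constraint satisfaction. An instance consists of $\tau$ **tests**, each reading $p$ variables over an alphabet $\Sigma$. The task is to distinguish satisfiable instances from those in which no assignment passes more than a fraction $s$ of the tests. Satisfiability of formulas of size $\nu$ reduces to this task, with $\tau=\nu^{O(1)}$, in the first two of the following regimes, and is conjectured to do so in the third.

(i) For every fixed $\alpha\in(0,1)$: $p=O(1)$, $|\Sigma|\le\nu^{O(1)}$, and $s=2^{-(\log\nu)^{1-\alpha}}$. This is due to [9]; see [10, Theorem 1.5].

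(ii) $p=(\log\log\nu)^{O(1)}$, $|\Sigma|\le\nu$, and $s=\nu^{-\Theta(1)}$ [10, Theorem 1.4].

(iii) $p=O(1)$, $|\Sigma|\le\nu^{O(1)}$, and $s=\nu^{-\Theta(1)}$. This is the **sliding scale conjecture** [2] for polynomially small error.

**Theorem 4** *Suppose an algorithm lists, in time polynomial in $n$, $m$, and $N_\delta$, a family that is complete with slack $\kappa(n)$.*

*(a) If $\kappa(n)\le(\log n)^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$, then $\mathbf P=\mathbf{NP}$.*

*(b) There is a constant $a$ such that $\kappa(n)=O(\log n/(\log\log n)^a)$ implies that $\mathbf{NP}$ has algorithms with running time $\nu^{(\log\log\nu)^{O(1)}}$.*

*(c) Under the sliding scale conjecture, there is a constant $a>0$ such that $\kappa(n)\le a\log n$ for all large $n$ implies $\mathbf P=\mathbf{NP}$.*

*All three statements hold for the restriction to inputs with $N_\delta=O(\log^2n)$.*

*Proof.* Take a gap instance. By repeating the tests we may assume $\tau\ge1/s$. Introduce a constraint for each pair of a test $r$ and an assignment to its variables that passes $r$. With this constraint associate two sets:

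- the set $A^1_c=\{r\}$, and
- the set $A^2_c$ of all triples $(r',j,v)$ such that $c$ assigns the letter $v$ to the $j$-th variable of test $r'$.

Add dummy constraints with empty sets until $n=p\tau|\Sigma|^p$. Both universes have at most $n$ elements, so Construction 1 applies to both set systems with $w=\lceil\log n\rceil$. Let $\mathcal D$ be the disjoint union of the two layered datasets, let $u_1,u_2$ be their union sizes, and let $\delta=16M$.

By Lemma 3, every extension is within $8M=\delta/2$ of one of $(w+2)^2$ sets, determined by its two levels. Hence $N_\delta\le(w+2)^2$, and the algorithm runs in time polynomial in $n$.

For a description $W$ and a variable $x$, let $L(x)$ be the set of letters assigned to $x$ by constraints in $W$. Assign to each $x$ an independent uniform member of $L(x)$, or a fixed letter if $L(x)$ is empty. Let $\operatorname{val}(W)$ be the expected fraction of passed tests. It is computable in time polynomial in $n$. In a negative instance, $\operatorname{val}(W)\le s$ for all $W$.

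We claim that in a satisfiable instance some listed $W$ has $\operatorname{val}(W)>s$, provided that
$$(p+1)(32\kappa+37)<\log(1/s).\tag{1}$$
Let $H$ consist of the $\tau$ constraints induced by a satisfying assignment. Then $u_1(H)=\tau$ and $u_2(H)=p\tau$. Let $W$ be a listed description with $d(H,W)\le\kappa\delta$. By Lemma 3, each level of $W$ differs from the corresponding level of $H$ by at most $16\kappa+16$.

Put $g=2^{16\kappa+18}$. Then $u_i(W)+1$ and $u_i(H)+1$ are within a factor $g/2$ of each other for $i=1,2$. Condition (1) implies $\tau\ge g$. Therefore
$$u_1(W)\ge2\tau/g-1\ge\tau/g,\qquad u_2(W)\le gp\tau .$$

The number $u_2(W)$ is the sum, over all tests, of the sizes of the $p$ lists of the test. So for at most $\tau/(2g)$ tests these sizes sum to more than $2g^2p$. At least $\tau/(2g)$ of the remaining tests have a constraint in $W$, and thus a passing assignment within their lists. By the inequality of arithmetic and geometric means, each of them is passed with probability at least $(2g^2)^{-p}$. Hence
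$$\operatorname{val}(W)\ge(2g^2)^{-(p+1)}=2^{-(p+1)(32\kappa+37)}>s,$$
which proves the claim.

It remains to check (1) for large $\nu$. For (a), use regime (i) with $\alpha=\varepsilon/2$, and for (c) use regime (iii). In both cases $n=\nu^{O(1)}$. For (b), use regime (ii). There $\Omega(\log\nu)\le\log n\le\log\nu\,(\log\log\nu)^{O(1)}$, so (1) holds when $a$ is large enough. □

The theorem covers output-polynomial algorithms for Problem 1, because their output has at most $N_\delta$ members.

It also holds for the attribute/value language of [5]. Turn each constraint into an attribute that has value $1$ on the records satisfying it and a private value on every other record. Then append $wM$ records with value $1$ everywhere. The number of constraints grows only polynomially. Descriptions that use a private value are supported by at most one record. They increase $N_\delta$ by at most one, and their distance from $H$ is at least $wM-1$, which exceeds $\kappa\delta$ by (1).

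For general submodular functions, no hypothesis is needed.

**Theorem 5** *No algorithm that accesses a monotone submodular $f$ by evaluations, and runs in time polynomial in $n$ and $N_\delta$, achieves completeness with slack $(\log n)/50$ for all large $n$.*

*Proof.* Let $n=\beta^5$ for a large integer $\beta$, and let $U$ be a uniformly random subset of $C$ of size $\beta^2$. As in [17], consider the matroid rank functions
$$r_0(H)=\min\{|H|,\beta^2\},\qquad r_U(H)=\min\{|H|,\beta^2,\beta+|H\setminus U|\}.$$
Define $f_0(H)=\log(1+|H|)+\log(1+r_0(H))$, and define $f_U$ in the same way from $r_U$. Both are monotone submodular, since non-decreasing concave transformations preserve this property.

If $\lceil\log(1+|A|)\rceil=\lceil\log(1+|B|)\rceil$, then $1+|A\cup B|\le3(1+|B|)$, and so $f_0(A\mid B)\le4$. Thus $N_8=O(\log n)$ for $f_0$. On $f_0$ with $\delta=8$, the algorithm therefore queries and outputs only polynomially many sets.

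If $r_U(H)\ne r_0(H)$, then $|H|\le2\beta^2$ and $|H\cap U|\ge\beta$. For a fixed $H$ this has probability at most $(2\beta^4/n)^\beta=(2/\beta)^\beta$. So with probability $1-o(1)$, the two rank functions agree on all queried and all listed sets, and the algorithm gives the same output on $f_U$.

In that event every listed $W$ satisfies, with respect to $f_U$,
$$d(U,W)\ge\left|\log\frac{1+\beta^2}{1+|W|}\right|+\left|\log\frac{1+r_0(W)}{1+\beta}\right|\ge\log\frac{1+\beta^2}{1+\beta}\ge\frac{\log n}5-1 .$$
For large $n$ this exceeds $8(\log n)/50$. □

## 5 Guarded Batch Traversal

Algorithm 1 keeps the traversal in order of length from [5] and adds two devices.

1. It adds **batches** of up to $b$ constraints before replacing a description by a similar one. With $b$ of order $1+\log N/\log n$, there are only polynomially many batches. We will see that descriptions of length $O(\log N+\log n)$ suffice, so only $O(\log n)$ replacements are needed to reach one.
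2. A **guard** looks for weak constraints with a large joint effect. By Lemma 2, finding them proves that $N$ is large enough to pay for a larger $b$.

---

**Algorithm 1** Guarded Batch Traversal

Require: monotone submodular $f$, search space $\mathcal T$, tolerance $\delta>0$, integer $\ell\ge\log(n+1)$

Output: a $\delta$-separated family $\mathcal R\subseteq\mathcal T$

For $b=1,2,\dots$ execute the following round, until a round returns.

1. **set** $k\leftarrow b\ell$, $\eta\leftarrow22\delta/b$, $\mathcal R\leftarrow\emptyset$, and $\mathcal Q\leftarrow\{\emptyset\}$
2. **if** $\mathcal Q$ is empty **then return** $\mathcal R$
3. **remove** a shortest $X$ from $\mathcal Q$; **if** $X\notin\mathcal T$ **then go to** 2
4. **let** $c_1,\dots,c_t$ be the constraints $c$ with $f(c\mid X)\le\eta$
5. **if** some prefix $T$ of this sequence has $f(T\mid X)>50\ell\delta$, and the shortest such prefix satisfies $X\cup T\in\mathcal T$, **then abandon** the round
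6. **if** $d(X,W)\le\delta$ for some $W\in\mathcal R$ **then go to** 2
7. **add** $X$ to $\mathcal R$; **if** $|\mathcal R|>2^{k/2}$ **then abandon** the round
8. **insert** $X\cup B$ into $\mathcal Q$ for all $B\subseteq C$ with $|B|\le b$, and **go to** 2

---

**Lemma 6** *If round $b$ is abandoned, then $N_\delta(\mathcal T)>2^{b\ell/2}$.*

*Proof.* The family $\mathcal R$ is always a $\delta$-separated subfamily of $\mathcal T$, which settles line 7. For line 5, we have $\ln n\le0.7\ell$ and hence $k\eta+40\delta\ln n\le22\ell\delta+28\ell\delta=50\ell\delta$. So Lemma 2 applies with $V=X$. The family it provides consists of subsets of $X\cup T\in\mathcal T$. □

In particular, some round returns. For the next three lemmas, $b$, $k$, $\eta$, and $\mathcal R$ refer to that round, and $\mathcal T$ is a $73\ell\delta$-margin of a search space $\mathcal S$. We have $\emptyset\in\mathcal R$ and $|\mathcal R|\le2^{k/2}$. Descriptions leave $\mathcal Q$ in order of non-decreasing length, because line 8 inserts only supersets of $X$. Since $\mathcal Q$ is eventually emptied, the following property holds.

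(P) If $W\in\mathcal R$, $|B|\le b$, and $X=W\cup B\in\mathcal T$, then $X$ passed the guard in line 5, and some $W'\in\mathcal R$ satisfies $d(X,W')\le\delta$ and $|W'|\le|X|$.

We first show that short descriptions are represented.

**Lemma 7** *For every $G\in\mathcal S$ with $|G|\le k$ there is a $W\in\mathcal R$ with $d(G,W)\le\ell\delta$ and $|W|\le|G|$.*

*Proof.* Partition $G$ into possibly empty batches $B_1,\dots,B_\ell$ of size at most $b$, and let $G_i=B_1\cup\dots\cup B_i$. Starting with $W_0=\emptyset$, we find $W_i\in\mathcal R$ with $d(G_i,W_i)\le i\delta$ and $|W_i|\le|G_i|$. By (F3), $W_i\cup B_{i+1}$ is within $i\delta$ of $G_{i+1}\in\mathcal S$. It therefore lies in $\mathcal T$, and (P) provides $W_{i+1}$. □

Next, the fact that $\mathcal R$ is small forces every description to have a short core. Put $\lambda=20\delta/b$.

**Lemma 8** *Every $H\in\mathcal S$ has a subset $G$ with $|G|<k$ and $f(c\mid G)\le\lambda$ for all $c\in H$.*

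*Proof.* Let $G$ maximize $f(G)-\lambda|G|$ among the subsets of $H$. Then $f(c\mid G)\le\lambda$ for $c\in H$, and $f(c\mid G\setminus\{c\})\ge\lambda$ for $c\in G$.

Suppose $|G|\ge k$. By (F1), any $k$ elements of $G$, taken as singletons, are $\lambda$-independent over $\emptyset$. By Lemma 7, every member of their cube is within $\ell\delta=\lambda k/20$ of a member of $\mathcal R$. Lemma 1 gives $|\mathcal R|>2^{k/2}$, a contradiction. □

It remains to show that the core is close to $H$. This would follow if the guard had been applied to $G$. However, the algorithm may have seen only an approximation $W$ of $G$, and constraints that are weak relative to $G$ need not be weak relative to $W$.

The key observation is that the excess effect of such constraints is confined to the error of $W$. Adding a batch of them removes more than $2\delta$ of that error, while the next replacement adds at most $\delta$. So this can happen only $\ell$ times.

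**Lemma 9** *If $H$ and $G$ are as in Lemma 8, then $d(H,G)\le72\ell\delta$.*

*Proof.* We construct descriptions $W_j\in\mathcal R$ and $G_j$ with $G\subseteq G_j\subseteq H$, for $j=0,1,\dots$, such that $j<\ell$ and
$$d(W_j,G_j)\le(\ell+j)\delta,\qquad|G_j\setminus G|\le jb,\qquad f(G\mid W_j)\le(\ell-j)\delta.\tag{2}$$
Take $G_0=G$, and take $W_0$ from Lemma 7.

Given $W_j$ and $G_j$, start with $B=\emptyset$. As long as $|B|<b$ and some $c\in H$ has $f(c\mid W_j\cup B)>\eta$, add this $c$ to $B$. Let $V=W_j\cup B$ and $G'=G_j\cup B$. By (F3),
$$d(V,G')\le(\ell+j)\delta\le2\ell\delta .$$
Since $G'\subseteq H$ lies in $\mathcal S$, we have $V\in\mathcal T$, and (P) applies to $V$. If $|B|<b$, the construction stops.

If $|B|=b$, then $f(B\mid W_j)>b\eta=22\delta$. On the other hand, (F1) gives $f(B\mid W_j\cup G)\le b\lambda=20\delta$. Expanding $f(G\cup B\mid W_j)$ by the chain rule in both orders yields
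$$f(G\mid V)=f(G\mid W_j)+f(B\mid W_j\cup G)-f(B\mid W_j)<(\ell-j-2)\delta .$$
The left side is nonnegative, so $j+1<\ell$. Let $G_{j+1}=G'$, and use (P) to choose $W_{j+1}\in\mathcal R$ within $\delta$ of $V$. By (F2), the conditions (2) hold for $j+1$.

Thus the construction stops at some $j<\ell$. At that point $f(c\mid V)\le\eta$ for all $c\in H$. So all of $H$ occurs in the sequence of line 4 for $X=V$.

Suppose $f(H\mid V)>50\ell\delta$. Then the shortest prefix $T$ of line 5 exists. By its minimality, and since $\ell\ge2$,
$$f(T\mid V)\le50\ell\delta+\eta\le61\ell\delta .$$
Hence $d(V\cup T,G')\le63\ell\delta$, and so $V\cup T\in\mathcal T$. The round would then have been abandoned, a contradiction.

Therefore $f(H\mid V)\le50\ell\delta$. Using (F2) and $|G'\setminus G|\le\ell b$, we conclude that
$$d(H,G)=f(H\mid G)\le f(H\mid V)+f(V\mid G')+f(G'\mid G)\le50\ell\delta+2\ell\delta+\ell b\lambda=72\ell\delta.\qquad\square$$

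Now we can prove the main result.

**Theorem 10** *Let $f$ be monotone submodular, $\varepsilon\in(0,1]$, and $\ell=\lceil(2/\varepsilon)\log(n+1)\rceil$. Let $\mathcal T$ be a $73\ell\delta$-margin of a search space $\mathcal S$, and let $N=N_\delta(\mathcal T)$. Algorithm 1 returns a $\delta$-separated family $\mathcal R\subseteq\mathcal T$ such that every $H\in\mathcal S$ has a representative $W\in\mathcal R$ with*
$$d(H,W)\le73\ell\delta\qquad\text{and}\qquad|W|\le\min\{|H|,\;2\log N+\ell\}.$$
*It uses $O(nN^{1+\varepsilon}(N+n))$ evaluations of $f$ and membership tests for $\mathcal T$. In particular, Problem 1 can be solved with slack $O(\varepsilon^{-1}\log n)$ in time $O(N^{2+\varepsilon}n^3m)$.*

*Proof.* Let $b$ be the returning round. Then $2^{(b-1)\ell/2}\le N$, trivially if $b=1$ and by Lemma 6 otherwise. Consequently,
$$k\le2\log N+\ell\qquad\text{and}\qquad(n+1)^b\le(n+1)N^\varepsilon .$$

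Given $H\in\mathcal S$, take its core $G$ from Lemma 8 and a representative $W$ of $G$ from Lemma 7. Lemma 9 gives $d(H,W)\le73\ell\delta$, and $|W|\le|G|\le\min\{|H|,k\}$.

Round $i$ adds at most $N$ descriptions to $\mathcal R$, and each of them causes at most $(n+1)^i$ insertions into $\mathcal Q$. Summing over $i\le b$ gives $O(nN^{1+\varepsilon})$ insertions. Processing one of them takes $O(N+n)$ evaluations and two membership tests. On a dataset, an evaluation takes time $O(nm)$. □

## 6 Problem Variations

Unless stated otherwise, we apply Theorem 10 to datasets with $\varepsilon=1$, so that $2^\ell\le2(n+1)^2$.

*Computation Time* The family returned by Algorithm 1 may be much smaller than $N$. The certificates of Lemma 6 allow us to bound the time by the actual output instead.

**Corollary 11** *Problem 1 can be solved with slack $O(\log n)$ in time polynomial in $n$, $m$, and $|\mathcal R|$.*

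*Proof.* Run Algorithm 1 with tolerance $2\delta$, and let round $b$ return $\mathcal R$. By the size limit in line 7, the work is polynomial in $n$, $m$, and $2^{b\ell}$. If $b=1$, we are done.

Otherwise, round $b-1$ yields a $2\delta$-separated family $\mathcal F$ with $|\mathcal F|>2^{(b-1)\ell/2}$, either directly or by Lemma 2. This takes time polynomial in the same quantities. Add each member of $\mathcal F$ to $\mathcal R$ if doing so preserves $\delta$-separation. Afterwards every member of $\mathcal F$ is within $\delta$ of a member of $\mathcal R$, and no two are within $\delta$ of the same one. Thus $|\mathcal R|\ge|\mathcal F|$, which gives $2^{b\ell}\le2^\ell|\mathcal R|^2$. □

The exact algorithm of [5] is linear in the number of classes. This dependence can almost be recovered.

**Corollary 12** *For every fixed $\varepsilon\in(0,1]$, a randomized algorithm solves Problem 1 with slack $O(\varepsilon^{-2}\log n)$ in time $N_\delta^{1+\varepsilon}\operatorname{poly}(n,m)$, with probability at least $2/3$.*

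*Proof.* We use locality-sensitive hashing [14]. For $K$ points in $\{0,1\}^m$ and $a>1$, it builds a structure in time $K^{1+1/a}\operatorname{poly}(m,\log K)$ that answers queries in time $K^{1/a}\operatorname{poly}(m,\log K)$. A query returns a point within distance $a\delta$ or nothing. If some point is within distance $\delta$, it returns a point with constant probability.

Store the extensions of $\mathcal R$ in logarithmically many such structures by the method of [4], with fresh randomness for each rebuilding. There are $2^n$ possible queries and $O(n2^n)$ rebuildings. So $O(n)$ independent copies of each structure make all answers correct with probability at least $2/3$.

Let $a=2/\varepsilon$, and run Algorithm 1 with parameter $\varepsilon/2$ and tolerance $a\delta$. In line 6, discard $X$ exactly if a query returns a point. Then (P) holds for $a\delta$, and Lemmas 7–9 apply, since they do not use the separation of $\mathcal R$. The family $\mathcal R$ remains $\delta$-separated, so an abandoned round still proves $N_\delta>2^{k/2}$. As in Theorem 10, there are $O(nN_\delta^{1+\varepsilon/2})$ insertions into $\mathcal Q$. Each now takes amortized time $N_\delta^{\varepsilon/2}\operatorname{poly}(n,m)$. □

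*Optimistic Estimate Pruning* The estimator used in [5] is an increasing function of the support. Its search space therefore has the form $\mathcal S=\{H:|\mathcal D[H]|\ge\theta\}$, where $\theta\le m$. For such spaces, the margin does not enter the running time.

**Corollary 13** *For such an $\mathcal S$, one can list in time polynomial in $n$, $m$, and $N_\delta(\mathcal S)$ a $\delta$-separated family that represents every $H\in\mathcal S$ within distance $O(\delta\log n)$ by a description of length at most $|H|$. Every listed description has support at least $\theta-O(\delta\log n)$.*

*Proof.* Let $\rho=73\ell\delta$. If $\theta+\rho>m$, return $\{\emptyset\}$. Otherwise $\mathcal S$ is a $\rho$-margin of $\mathcal S_0=\{H:|\mathcal D[H]|\ge\theta+\rho\}$. Run Algorithm 1 with $\mathcal T=\mathcal S$. As candidates, take all $W\cup B$ with $W\in\mathcal R$ and $|B|\le1$ that have support at least $\theta-\rho$. Scan them in order of length, keeping a maximal $\delta$-separated subfamily. This last step costs an additional distance $\delta$ and does not increase the length of a representative.

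Members of $\mathcal S_0$ have a suitable candidate by Theorem 10. For $H\in\mathcal S\setminus\mathcal S_0$, choose a subset $H_0\in\mathcal S_0$ of $H$ and a $c\in H$ with $H_0\cup\{c\}\notin\mathcal S_0$. Then $d(H,H_0\cup\{c\})<\rho$. Let $W$ represent $H_0$. By (F3), $W\cup\{c\}$ is within $\rho$ of $H_0\cup\{c\}\in\mathcal S$. So it is a candidate, it is within $2\rho$ of $H$, and its length is at most $|H|$. □

Suppose a quality function satisfies $|q(H)-q(W)|\le\omega(d(H,W))$ for a non-decreasing $\omega$. Then all descriptions in $\mathcal S$ of quality at least $q^*$ remain represented if we keep only the listed descriptions of quality at least $q^*-\omega(\kappa\delta)$. For the normalized Piatetsky-Shapiro function one can take $\omega(x)=x/m$.

*Prescribed Output Size* Let $r_K$ be the least $r$ for which there are $K$ sets of records such that every extension differs from one of them in at most $r$ records.

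**Corollary 14** *Given $K\ge1$, one can find in time polynomial in $n$, $m$, and $K$ at most $K$ descriptions that represent every $H$ within distance $O(r_K\log n)$ by a description of length at most $|H|$.*

*Proof.* Run Algorithm 1 with $\delta=2^i/(74\ell)$ for $i=0,1,\dots$. Cancel a run as soon as $|\mathcal R|>K$ or a round with $2^{k/2}\ge K$ is abandoned. Either event proves $N_\delta>K$. Each run takes polynomial time, and no run with $\delta\ge m$ is canceled.

Return the result of the first run that is not canceled. If $i=0$, all distances to representatives are less than one, and hence zero. Otherwise $N_{\delta/2}>K$, so $r_K>\delta/4$, and all distances are at most $292\,\ell\,r_K$. □

The lower bounds of Theorem 4 apply to this approximation factor, because its instances have $r_K\le\delta/2$ for $K=(w+2)^2$.

*Predictive Power* Consider an unknown distribution on labeled records. Let the distance of two conjunctions be the probability that they disagree, and let $N$ be the resulting packing number at tolerance $\delta\in(0,1)$.

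**Corollary 15** *From $O(n/\delta^2)$ examples one can find, with probability at least $1-2^{-n}$ and in time polynomial in $n$, $1/\delta$, and $N$, a conjunction whose classification error exceeds that of the best conjunction by $O(\delta\log n)$.*

*Proof.* By Hoeffding's inequality and a union bound, $m=O(n/\delta^2)$ examples estimate all $4^n$ distances and all $2^n$ errors within $\delta$, with the stated probability. Then every $2\delta m$-separated family on the sample has at most $N$ members. Run Algorithm 1 with tolerance $2\delta m$, and return the listed description of least empirical error. The empirical errors of the best conjunction and of its representative differ by at most $146\ell\delta$. So the excess error is at most $(146\ell+2)\delta$. □

## 7 Conclusion

*Discussion* Complete subgroup discovery with short representatives is possible in time governed by the number of substantially different subgroups. It does not require a small closure system. The price is a logarithmic gap between the tolerance for redundancy and the tolerance for completeness, and this gap is inherent up to lower-order factors. Our results are worst-case guarantees. We have not optimized the constants or evaluated the algorithm empirically, and the completeness bound is informative only when $\delta$ is small compared with $m/\log n$.

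*Future Work* For explicit datasets, our lower bound of exactly $\Omega(\log n)$ relies on the sliding scale conjecture, and it would be desirable to derive it from $\mathbf P\ne\mathbf{NP}$ alone. It would also be useful to know which structural properties of a dataset permit constant slack, and what can be guaranteed for relative distances such as the Jaccard distance.

## References

1. N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1), 1999.
2. M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximations. In *STOC*, 1993.
3. G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theor. Comput. Sci.*, 86(2), 1991.
4. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4), 1980.
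5. M. Boley and H. Grosskreutz. Non-redundant subgroup discovery using a closure system. In *ECML/PKDD*, 2009.
6. M. Boley, T. Horváth, and S. Wrobel. Efficient discovery of interesting patterns based on strong closedness. *Stat. Anal. Data Min.*, 2, 2009.
7. J.-F. Boulicaut, A. Bykowski, and C. Rigotti. Free-sets: A condensed representation of Boolean data for the approximation of frequency queries. *Data Min. Knowl. Discov.*, 7(1), 2003.
8. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, 2000.
9. I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Comput. Complexity*, 20(3), 2011.
10. I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *STOC*, 2015. arXiv:1505.06362.
11. I. Dinur and S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.*, 89(5), 2004.
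12. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38, 1985.
13. H. Grosskreutz, D. Paurat, and S. Rüping. An enhanced relevance criterion for more concise supervised pattern discovery. In *KDD*, 2012.
14. S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 8, 2012.
15. M. van Leeuwen and A. Knobbe. Diverse subgroup set discovery. *Data Min. Knowl. Discov.*, 25:208–242, 2012.
16. N. Pasquier, Y. Bastide, R. Taouil, and L. Lakhal. Efficient mining of association rules using closed itemset lattices. *Inf. Syst.*, 24(1), 1999.
17. Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 40(6), 2011.
18. T. Uno, T. Asai, Y. Uchida, and H. Arimura. An efficient algorithm for enumerating closed patterns in transaction databases. In *Discovery Science*, 2004.
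19. D. Xin, J. Han, X. Yan, and H. Cheng. Mining compressed frequent-pattern sets. In *VLDB*, 2005.
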